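# Sharp Particle Complexity of Consensus-Based Bi-Level Optimization: Soft Quantiles Beat Hard Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based methods for nonconvex bi-level optimization select particles through a hard quantile of the lower-level objective (CB²O) or a smoothed one (SCB²O). The smoothing was introduced as a device for analysis. We show that it changes the complexity of the method. Suppose that near the solution the lower-level minimizers form a nondegenerate manifold of codimension $c$. With a fixed step size and $O(\log(1/\varepsilon))$ iterations, the soft rule reaches accuracy $\varepsilon$ using $\varepsilon^{-c/2-o(1)}$ particles, and the hard rule does so using $\varepsilon^{-(c+1)/2-o(1)}$ particles. At zero temperature and on this time scale, both exponents are optimal over all quantile schedules. For hypersurfaces, the hard exponent is optimal over all temperature schedules as well, so smoothing reduces the required number of particles to its square root. The proofs treat the discrete particle system directly and use no mean-field limit.

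## 1 Introduction

We consider the bi-level problem

$$\theta^\star\in\arg\min_{\theta\in\Theta}G(\theta),\qquad \Theta:=\arg\min_{\theta\in\mathbb R^d}L(\theta),\tag{1}$$

where $L$ and $G$ may be nonconvex and only their values are available. The method CB²O of García Trillos, Li, Riedl and Zhu [1] retains the fraction $\beta$ of its $N$ particles with the smallest values of $L$. It then moves the swarm toward a Gibbs average of these particles, formed with $G$. The analysis in [1] concerns the mean-field dynamics.

Chao, Sun, Riedl, Khadiv and Etesami [2] smooth the selection and obtain a finite-particle guarantee for the resulting method, SCB²O. They present it as a tractable stand-in for CB²O and make no claim that it optimizes better. Their mean-field approximation constant is doubly exponential in the Gibbs parameter, which grows at least like a power of the inverse accuracy.

This leaves two questions. How many particles do these methods need? And is anything lost or gained by smoothing? For nondegenerate problems we prove the following.

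- **Polynomial complexity of both methods.** Up to subpolynomial factors, $\varepsilon^{-c/2}$ particles suffice for SCB²O and $\varepsilon^{-(c+1)/2}$ suffice for the original, discontinuous CB²O (Theorem 3.1). The exponents depend only on the codimension $c$ of $\Theta$ at $\theta^\star$.
- **A barrier for hard selection.** At zero temperature, CB²O needs about $1/\varepsilon$ evaluations on a quadratic problem, however they are divided between particles and iterations (Theorem 3.2). For $c=1$, SCB²O needs about $\varepsilon^{-1/2}$.
- **Matching lower bounds.** At zero temperature, neither exponent can be improved within $(\log(1/\varepsilon))^{2-\delta}$ iterations. For CB²O with $c=1$, this holds at every temperature (Theorem 3.3).

For a hypersurface, $N$ particles therefore give accuracy about $N^{-1}$ with hard selection and $N^{-2}$ with soft selection. Both are better than the $N^{-1/2}$ term in mean-field error bounds.

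The exponents have a geometric explanation. At scale $r$, the selected particles fill a tube of width about $r$ around $\Theta$. Since $\nabla G(\theta^\star)\ne0$ in general, $G$ varies by order $r$ across the tube and only by order $r^2$ along it. The hard rule detects the tangential variation only if particles fall in a cap of depth $r^2$ at the wall of the tube, and this cap has relative volume $r^{(c+1)/2}$. The soft rule replaces the wall by a parabola. At its vertex the normal slope of $G$ is cancelled, and the useful relative volume is $\varepsilon^{c/2}$ at every scale.

### 1.1 Related Work

**Bi-level optimization.** Masiha, Shen, Kiyavash and He [3] study lower-level problems with a manifold of minimizers. They select the best of $N$ Gibbs samples, with a squared error whose sampling term is $N^{-1/\dim\Theta}$. Our swarms contract toward the solution, and the codimension takes the place of the dimension.

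**Consensus-based optimization (CBO).** CBO originates in [4]. Its standard finite-particle guarantees combine a quantitative Laplace principle with a mean-field approximation [5, 6], and [2] follows this route. Lemma A.3 below is an elementary form of that principle. Direct analyses of discrete single-level schemes include [7], which uses products of random contraction factors, and [8], which uses the zero-temperature consensus point.

In the regime of Theorem 3.1, the soft rule behaves like penalized CBO, which was introduced in [9, 10]. We are not aware of earlier sharp particle exponents for quantile selection, or of a separation between the two rules.

**Isotropic random search.** Isotropic mutations are known to suffer from ill-conditioning [11] and from active constraints [12]. Our lower bounds quantify a related obstruction. They use the classical device of hiding the solution in nested perturbations [13], together with a new estimate of how quickly the swarm can resolve each one.

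## 2 Problem Setting

We write $|\cdot|$ for the Euclidean norm and $\mathbb B_r(z)$ for a closed ball. Throughout, $1\le c<d$, $N\ge2$ and $\ell:=\log(1/\varepsilon)$.

### 2.1 Particle System and Diffusion Structure

Fix $\lambda,\sigma,\Delta t>0$, independent of $\varepsilon$, and put $a=1-\lambda\Delta t$ and $s=\sigma\sqrt{\Delta t}$. The particles start independently with law $\rho_0$ and follow the isotropic scheme of [2]:

$$\theta^i_{k+1}=m_k+a(\theta_k^i-m_k)+sR_k^iB_k^i,\qquad R_k^i:=|\theta_k^i-m_k|.\tag{2}$$

Here the $B_k^i$ are independent standard Gaussian vectors and $m_k$ is the consensus point. We call $R_k^i$ the radius of particle $i$. Define

$$\gamma:=\mathbb E\log|ae_1+sB_0^1|.$$

By Jensen's inequality, $\gamma<0$ whenever $\lambda^2\Delta t<2\lambda-d\sigma^2$.

### 2.2 Hard and Soft Consensus

Let $\alpha>0$, $\beta\in(0,1)$ and $n=\lceil\beta N\rceil$. The consensus point is a weighted mean of the particles, with one of two choices of weights.

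**Hard rule (CB²O).** Let $q$ be the $n$-th smallest of the values $L(\theta^i)$. The weights are $\mathbf 1\{L(\theta^i)\le q\}e^{-\alpha G(\theta^i)}$. Particles with $L\le q$ are called *selected*.

**Soft rule (SCB²O).** Let $\psi:\mathbb R\to(0,1)$ be an increasing bijection with $\psi(-z)\asymp e^{-z}$ for $z\ge0$, such as the sigmoid. For $\tau>0$, let $q$ solve

$$\sum_i\psi\big((q-L(\theta^i))/\tau\big)=\beta N.$$

The weights are $\psi((q-L(\theta^i))/\tau)e^{-\alpha G(\theta^i)}$. As in [2], set $\xi=1/(\alpha\tau)$.

In both cases the weights agree, up to factors depending only on $\psi$, with $e^{-\alpha F(\theta^i)}$. The *score* $F$ is

$$F(\theta)=G(\theta)+\xi\,(L(\theta)-q)_+,\tag{3}$$

where the hard rule corresponds to $\xi=\infty$ and $\infty\cdot0=0$.

**Zero temperature ($\alpha=\infty$).** Here $q$ is the $n$-th smallest value of $L$, and $m_k$ is the particle of least score, with ties broken by index. Apart from ties, this is the limit $\alpha\to\infty$ at fixed $\xi\in(0,\infty]$ and $\beta N\notin\mathbb N$.

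Adding constants to the objectives changes none of these rules, so we normalize $\min L=0$ and $G(\theta^\star)=0$.

**Assumption 2.1.** The functions $L,G$ are continuous. There are $\Lambda\ge1$ and $\eta,b\in(0,1]$ such that the following hold, with $U=\mathbb B_{1/\Lambda}(\theta^\star)$.

I. **Nondegeneracy.** There is a $\Lambda$-bi-Lipschitz chart $\theta\mapsto(x,y)\in\mathbb R^{d-c}\times\mathbb R^c$ on $U$. It sends $\theta^\star$ to $0$, and its image contains $\mathbb B_{\Lambda^{-2}}(0)$. For some $v\in\mathbb R^c$ with $|v|\le\Lambda$,
$$L=|y|^2,\qquad \Lambda^{-1}|x|^2-\Lambda|y|^2\le G-\langle v,y\rangle\le\Lambda(|x|^2+|y|^2)\quad\text{on }U.$$

II. **Isolation.** We have $\max\{L,G\}\ge\eta$ outside $U$, and $G\ge-\Lambda(1+L)$ everywhere.

III. **Thin sublevel sets.** For $0<t\le1\le R$, $\operatorname{vol}(\{L\le t^2\}\cap\mathbb B_R(\theta^\star))\le\Lambda R^dt^b$.

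IV. **Initialization.** The law $\rho_0$ has a density that is at most $\Lambda e^{-|\theta-\theta^\star|^2/\Lambda}$ everywhere and at least $\eta$ on $U$.

**Remark 1.** Suppose that $L$ is smooth with compact sublevel sets, and that near $\theta^\star$ the set $\Theta$ is a manifold of codimension $c$ on which $\nabla^2L$ has rank $c$. Suppose that $G$ is $C^2$ and bounded below, with a unique nondegenerate minimum on $\Theta$. Then I follows from the Morse–Bott lemma and Taylor's formula, and II follows by compactness. Condition III holds if $L$ is also analytic, and it is needed only for the hard rule. Both objectives may have many local minima, and $\Theta$ may be disconnected.

## 3 Main Theoretical Results

**Theorem 3.1 (Convergence with polynomially many particles).** *Let Assumption 2.1 hold and let $\gamma<0$. There are $C_\star,\varepsilon_\star>0$, depending only on $d,a,s,\Lambda,\eta,b,\psi$, with the following property. For $\varepsilon\le\varepsilon_\star$, set*

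$$h_k=e^{\gamma k}\ell^{-2},\qquad K=\max\{k:h_k\ge\varepsilon\}\le\ell/|\gamma|.$$

*Let $N\le\varepsilon^{-d}$ and $\alpha\in[\varepsilon^{-2}\ell^3,\infty]$, and use either*

- *the soft rule with $N\ge\varepsilon^{-c/2}\ell^{2d+5}$, $\beta N\le\ell$ and $\xi=1/\varepsilon$; or*
- *the hard rule with $N\ge\varepsilon^{-(c+1)/2}\exp(\ell^{4/5})$ and $\exp(-\ell^{1/4})\le\beta\le\ell^{-2d-3}$.*

*Then, with probability at least $1-\varepsilon$,*

$$|m_k-\theta^\star|\le C_\star h_k\qquad\text{for all }0\le k\le K.$$

*In particular, $|m_K-\theta^\star|\le C_\star e^{|\gamma|}\varepsilon$.*

The proof is in Appendix B.

For the lower bounds, $\rho_0$ is standard Gaussian and $\gamma$ may have either sign. A *schedule* is a deterministic sequence of parameter values, one for each iteration, which may depend on $\varepsilon$ and $N$. An *estimator* is a measurable function of all positions and consensus points up to time $K$. Examples are $m_K$, the particle mean used in [2], and averages or extrapolations over time.

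**Theorem 3.2 (Evaluation barrier for hard selection).** *For $\theta=(x,y)\in\mathbb R^{d-c}\times\mathbb R^c$ and $\varepsilon\le1/2$, consider*

$$L=|y|^2,\qquad G_\pm=y_1+\tfrac12|x\mp2\varepsilon e_1|^2.$$

*Run the hard rule at zero temperature for any number $K$ of iterations, with any schedule $(\beta_k)$. If an estimator has error at most $\varepsilon$ with probability at least $2/3$ on both problems, then*

$$N(K+1)\sqrt{\log N}\ge\frac1{C\varepsilon},\qquad C=C(d,a,s).$$

The proof is in Appendix C. Together with Theorem 3.1, this shows that for $c=1$ the total evaluation complexity of zero-temperature CB²O is $\varepsilon^{-1+o(1)}$. SCB²O needs at most $\varepsilon^{-1/2-o(1)}$ evaluations on the same class.

**Theorem 3.3 (Optimality of the exponents).** *Fix $\delta\in(0,1)$, let $\varepsilon$ be sufficiently small, and let $K\le\ell^{2-\delta}$. Consider any of the following cases.*

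| Case | Rule | Arbitrary schedules | Particles |
|---|---|---|---|
| (i) | soft, $\alpha=\infty$ | $\beta_k,\xi_k$ | $N\le\varepsilon^{-c/2+\delta}$ |
| (ii) | hard, $\alpha=\infty$ | $\beta_k$ | $N\le\varepsilon^{-(c+1)/2+\delta}$ |
| (iii) | hard, $c=1$ | $\beta_k$ and $\alpha_k\in(0,\infty]$ | $N\le\varepsilon^{-1+\delta}$ |

*For every estimator there is a smooth problem on which its error is at most $\varepsilon$ with probability at most $C/\ell$, where $C=C(d,a,s,\delta)$. This problem satisfies Assumption 2.1 with constants depending only on $d$.*

The proof is in Appendix D. The solution is hidden at about $\ell/\log\ell$ nested scales. To resolve one scale, the swarm must become unusually dense. Moving to the next destroys this density, and rebuilding it takes at least a constant times $\ell/\log\ell$ iterations.

## 4 Relation to the Reported Experiments

We report no new experiments. The circle and star constraints in [2] have codimension one. In the proof of Theorem 3.1, the soft consensus is drawn toward the normal displacement $y=-v/(2\xi)$, where $L$ is of order $\xi^{-2}$. On the circle, [2] reports that $L$ falls from $3.9\times10^{-2}$ to $1.3\times10^{-7}$ as $\xi$ rises from $10$ to $10^4$, which is roughly this order. Those runs fix $N=100$, so they do not test the particle exponents.

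## 5 Conclusion

Both quantile rules solve nondegenerate bi-level problems with polynomially many particles and logarithmically many iterations. Their zero-temperature particle exponents are $c/2$ and $(c+1)/2$. Smoothing the quantile thus saves a factor $\varepsilon^{-1/2}$, and for hypersurfaces no choice of quantile or temperature lets the hard rule recover it on this time scale.

# Appendix

- **A.** Supporting Results
- **B.** Proof of Theorem 3.1
- **C.** Proof of Theorem 3.2
- **D.** Proof of Theorem 3.3
- **E.** Limitations

Constants $C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the fixed parameters of the theorem being proved. Outside Appendix C, $\varepsilon$ is sufficiently small. We write $\mathcal F_k$ for the history up to time $k$. Given $\mathcal F_k$, the new positions are independent isotropic Gaussians with standard deviations $sR_k^i$.

## A Supporting Results

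We work in the setting of Theorem 3.1 and put $r_k=e^{\gamma k}=\ell^2h_k$. An event is *overwhelming* if it fails with probability at most $Ce^{-\ell^2/C}$. An intersection of $\varepsilon^{-C}$ such events is again overwhelming.

Let $A_k^i=aI+sW_k^i$, where the $W_k^i$ are independent matrices with independent standard Gaussian entries. The process

$$\theta_{k+1}^i=m_k+A_k^i(\theta_k^i-m_k)\tag{4}$$

has the same law as (2), and we use this realization.

Let $Z_k^i$ be the norm of $A_k^i$ applied to the unit vector in direction $\theta_k^i-m_k$, or to $e_1$ if $R_k^i=0$. By rotation invariance, the variables $\zeta_k^i=\log Z_k^i-\gamma$ are i.i.d. and independent of the initial positions. They are centered, have a positive density on $\mathbb R$, and satisfy $\mathbb Ee^{|\zeta|/2}<\infty$.

With overwhelming probability, $|\theta_0^i-\theta^\star|$ and $\|A_k^i\|$ are at most $1/\varepsilon$ for all $i$ and all $k\le K$. Since $m_k$ is a convex combination of the particles, on this event

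$$\max_{i,\,k\le K}|\theta_k^i-\theta^\star|\le(3/\varepsilon)^{K+1}\le e^{C\ell^2}.\tag{5}$$

For a fixed $C_\star$, let $\mathcal H_k$ be the event that $|m_j-\theta^\star|\le C_\star h_j$ for all $j<k$.

### A.1 Coverage near the solution

**Lemma A.1.** *Let $k\le K$, and let $T\subset\mathbb B_{\ell h_k}(\theta^\star)$ be a deterministic Borel set with*

$$\bar n(T):=N\ell^{-2-2d}h_k^{-d}\operatorname{vol}(T)\ge\ell^2.$$

*With overwhelming probability, either $\mathcal H_k$ fails or $T$ contains at least $\bar n(T)$ particles at time $k$.*

*Proof.* For $k=0$, use IV and the Chernoff bound. Otherwise put $t=k-1$. Call particle $i$ *good* if $|\theta_0^i-\theta^\star|\in[\frac1{2\Lambda},\frac1\Lambda]$ and

$$\sum_{l=0}^{t-1}\zeta_l^i\ge-1,\qquad\sum_{l=j}^{t-1}\zeta_l^i\le0\quad\text{for }0\le j<t.$$

For a centered nonlattice random walk $S_t$ of finite variance, $\sqrt t\,\mathbb P(S_t\in[-1,0])$ has a positive limit [14]. Any sequence with nonpositive sum has a cyclic shift whose tail sums are all nonpositive: reverse the sequence and start after a maximal partial sum. By exchangeability, each particle is therefore good with probability $\gtrsim\ell^{-3/2}$. These events are independent, so with overwhelming probability there are $\gtrsim N\ell^{-3/2}$ good particles.

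The triangle inequality gives $|R_{j+1}^i-Z_j^iR_j^i|\le|m_{j+1}-m_j|$. On $\mathcal H_k$, a good particle thus satisfies

$$\Big|R_t^i-R_0^i\prod_{l<t}Z_l^i\Big|\le\sum_{j<t}2C_\star h_j\prod_{j<l<t}Z_l^i\le2C_\star e^{|\gamma|}t\,\ell^{-2}r_t=o(r_t).$$

Hence $R_t^i\asymp r_k$. Given $\mathcal F_t$, its next position has density $\gtrsim r_k^{-d}$ on $\mathbb B_{r_k}(\theta^\star)$. The conditional mean of the number of particles in $T$ is therefore $\gtrsim\ell^{1/2}\bar n(T)$, and the Chernoff bound finishes the proof. ∎

### A.2 The swarm cannot contract too quickly

The next bound holds however the consensus point moves. It takes the place of a stability estimate for the hard quantile.

**Lemma A.2.** *Suppose $N\ge1/\varepsilon$. With overwhelming probability, for each $k\le K$ at most $N\exp(-\ell^{1/3}/C)$ particles have $R_k^i\le r_k\exp(-\ell^{2/3})$.*

*Proof.* Put $t=r_k\exp(-\ell^{2/3})$. For a deterministic sequence $u=(u_0,\dots,u_k)$, let $\theta_j^i(u)$ solve (4) with $u_j$ in place of $m_j$. These particles are independent, and

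$$\theta_k^i(u)=P\theta_0^i+w,\qquad P=A_{k-1}^i\cdots A_0^i,$$

where $(P,w)$ is independent of $\theta_0^i$.

Transposition preserves the law of each factor, so $|P^\top e_1|$ has the law of $r_k\exp(\sum_{l<k}\zeta^i_l)$. By IV, the one-dimensional marginals of $\rho_0$ have uniformly bounded densities. Consequently,

$$\begin{aligned}\mathbb P(|\theta_k^i(u)-u_k|\le2t)&\le\mathbb E\min\{1,Ct/|P^\top e_1|\}\\&\le Ce^{-\ell^{2/3}/2}+\mathbb P\Big(\sum_{l<k}\zeta_l^i\le-\tfrac12\ell^{2/3}\Big)\le e^{-\ell^{1/3}/C}.\end{aligned}$$

The last step is the Chernoff bound with $k\le C\ell$.

Let each $u_j$ range over an $e^{-\ell^3}$-net of $\mathbb B_{\exp(\ell^3)}(\theta^\star)$. This gives at most $e^{C\ell^4}$ sequences. For each one, Hoeffding's inequality shows that the empirical frequency exceeds the bound above by $N^{-1/3}$ with probability at most $e^{-2N^{1/3}}$. We take a union bound.

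On the event leading to (5), the map $u\mapsto\theta_k^i(u)-u_k$ is $e^{C\ell^2}$-Lipschitz. Approximating $(m_0,\dots,m_k)$ by a net sequence therefore changes each radius by less than $t$. ∎

### A.3 A Laplace estimate

**Lemma A.3.** *Assume (5). Suppose that at time $k\le K$ some particle has a finite score that is at least $h_k^2$ below the score of every particle outside $\mathbb B_{C_1h_k}(\theta^\star)$. Then $|m_k-\theta^\star|\le(C_1+1)h_k$.*

*Proof.* This is immediate if $\alpha=\infty$. Otherwise the particles outside the ball have total normalized weight at most $CNe^{-\alpha h_k^2}\le CNe^{-\ell^3}$. By (5), they contribute at most $e^{C\ell^2-\ell^3}\le h_k$ to $|m_k-\theta^\star|$. ∎

## B Proof of Theorem 3.1

Fix $k\le K$ and write $h=h_k\in[\varepsilon,\ell^{-2}]$. We show that, with overwhelming probability, $\mathcal H_k$ implies the hypothesis of Lemma A.3, with $C_1$ depending only on $\Lambda$. The theorem then follows by induction, with $C_\star=C_1+1$. Sets below are given in the chart of condition I, which changes volumes by bounded factors.

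### B.1 The soft rule

Put $y_\xi=-\varepsilon v/2$, and consider

$$T_0=\{|x|\le h,\ |y|\le h\sqrt\varepsilon\},\qquad T_1=\{|x|\le h,\ |y-y_\xi|\le h\sqrt\varepsilon\}.$$

Both sets have $\bar n\gtrsim N\ell^{-2-2d}\varepsilon^{c/2}\ge\ell^3$. By Lemma A.1, each contains at least $\ell^2$ particles.

The particles in $T_0$ force $q\le\varepsilon h^2$. Indeed, a larger $q$ would make the sum defining the soft quantile at least $\psi(0)\ell^2>\beta N$. At zero temperature, use $n\le\ell^2$ instead. Since $L\ge0$, the score (3) differs from $E:=G+L/\varepsilon$ by a constant plus a term in $[-h^2,0]$.

Let $E_0=-\varepsilon|v|^2/4$. Completing the square gives

$$\langle v,y\rangle+|y|^2/\varepsilon=E_0+|y-y_\xi|^2/\varepsilon.$$

Hence $E\le E_0+Ch^2$ on $T_1$. For $1/\varepsilon\ge4\Lambda$ we have $|y-y_\xi|^2/\varepsilon\ge2\Lambda|y|^2-4\Lambda|y_\xi|^2$, so

$$E\ge E_0+\Lambda^{-1}(|x|^2+|y|^2)-C\varepsilon^2\quad\text{on }U.$$

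Outside $U$, either $G\ge\eta$, or $L\ge\eta$ and $E\ge-\Lambda+(1/\varepsilon-\Lambda)\eta$. In both cases $E\ge\eta$. A particle in $T_1$ therefore satisfies the hypothesis of Lemma A.3.

### B.2 The hard rule

Let $w=\sqrt q$ and $w_-=h\exp(-\ell^{3/4})$.

*Step 1: $w\le h$.* By Lemma A.1, the set $\{|x|\le h,\ |y|\le h\}$ contains $\gtrsim N\ell^{-2-2d}$ particles. This exceeds $n$.

*Step 2: $w\ge w_-$.* Using I for small balls and III for the others,

$$\operatorname{vol}\big(\{L\le w_-^2\}\cap\mathbb B_R(\theta^\star)\big)\le CR^d\exp(-b\ell^{3/4})\qquad\text{for all }R\ge h.\tag{6}$$

Let $k\ge1$, and consider a particle with $R_{k-1}^i\ge h\exp(-\ell^{2/3})$. Unless its Gaussian increment has norm above $\ell$, it lands within distance $C\ell\exp(\ell^{2/3})R_{k-1}^i$ of $\theta^\star$. Its conditional density is at most $C(R_{k-1}^i)^{-d}$. By (6), it lands in $\{L\le w_-^2\}$ with probability at most

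$$C\ell^d\exp(d\ell^{2/3}-b\ell^{3/4})+Ce^{-\ell^2/4}\le\exp(-\ell^{2/3}).$$

For $k=0$, the same bound holds for every particle, by IV and (6) with $R=\ell$.

By Lemma A.2 and Hoeffding's inequality, the fraction of particles with $L\le w_-^2$ is at most

$$e^{-\ell^{1/3}/C}+e^{-\ell^{2/3}}+N^{-1/3}<\beta.$$

*Step 3: a particle lies in the cap.* Write $v=|v|\hat v$ with $|\hat v|=1$. For each integer multiple $t$ of $w_-^2$ in $[w_-/2,h]$, let

$$T_t=\{|x|\le h,\ |y|\le t,\ \langle\hat v,y\rangle\le-t+w_-^2\}.$$

There are at most $\varepsilon^{-2}$ such sets. Each has volume $\gtrsim h^{d-c}w_-^2(w_-^3)^{(c-1)/2}$, so

$$\bar n(T_t)\gtrsim N\ell^{-2-2d}h^{(c+1)/2}\exp(-2c\ell^{3/4})\ge\ell^3.$$

By Lemma A.1, all of them are occupied. Choose $t\in[w-w_-^2,w]$. A particle in $T_t$ is selected and has $G\le-|v|w+4\Lambda h^2$.

*Step 4: comparison.* Every selected particle in $U$ has $|y|\le h$ and

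$$G\ge-|v|w+\Lambda^{-1}|x|^2-\Lambda h^2.$$

Every selected particle outside $U$ has $L\le h^2<\eta$, hence $G\ge\eta$. Unselected particles have infinite score. The particle from Step 3 therefore satisfies the hypothesis of Lemma A.3. ∎

## C Proof of Theorem 3.2

Here and in Appendix D, level sets of $L$ have measure zero. By induction, almost surely the particles are distinct, at most one has radius zero, and their values of $L$ are distinct and positive. At zero temperature, we call the particle of least score the *winner*.

Run both problems with the same randomness, and suppose the runs agree through time $k$. At time $k+1$ they have the same positions and the same selected set. Write $\theta^i=(x^i,y^i)$ for these positions.

Suppose the two winners differ. Name them $i,j$ so that $R_k^i\ge R_k^j$; then $R_k^i>0$. Since $G_+-G_-=-4\varepsilon x_1$ and the two objectives order the pair oppositely,

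$$|G_+(\theta^i)-G_+(\theta^j)|\le4\varepsilon|x^i-x^j|.\tag{7}$$

Because $i$ is selected, $j$ minimizes $G_+$ or $G_-$ over the $n-1$ particles other than $i$ with the smallest values of $L$. Thus $j$ is one of two indices determined without looking at $\theta^i$.

Condition on $\mathcal F_k$, on the other particles and on $x^i$. Then $G_+(\theta^i)$ is Gaussian with standard deviation $sR_k^i$. For a candidate $j$ with $R_k^j\le R_k^i$, the event (7) has conditional probability at most $C\varepsilon|x^i-x^j|/R_k^i$. Moreover,

$$|x^i-x^j|\le CR_k^i\big(1+\max_l|B_k^l|\big),\qquad\mathbb E\max_l|B_k^l|\le C\sqrt{\log N}.$$

Summing over $i$, the runs separate at this step with probability at most $CN\varepsilon\sqrt{\log N}$. The same argument applies at time $0$, when all particles are standard Gaussian.

The two solutions are $4\varepsilon$ apart. If the estimator succeeds on each with probability at least $2/3$, the runs must separate with probability at least $1/3$. A union bound over the $K+1$ times proves the theorem. ∎

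## D Proof of Theorem 3.3

### D.1 Nested perturbations

Write $\theta=(x,y)\in\mathbb R^{d-c}\times\mathbb R^c$. Choose exponents $p,\nu$ and a projection $\pi$ as follows.

| Case | $p$ | $\nu$ | $\pi\theta$ |
|---|---|---|---|
| (i) | $c$ | $1/2$ | $\theta$ |
| (ii) | $c+1-\delta$ | $1/2$ | $\theta$ |
| (iii) | $1-\delta/2$ | $1$ | $x$ |

In all cases $p<d$ and $N\varepsilon^{\nu p}\le\varepsilon^{\delta/2}$. In case (iii) we also have $2p<d$. For a large constant $C_2=C_2(d)$, put

$$M=\lceil\ell^4\rceil,\qquad\Gamma=\varepsilon^{-\delta/(8d)},\qquad\varepsilon_j=\Gamma\varepsilon\,(C_2M)^{-j}.$$

Let $J$ be the largest index with $\varepsilon_J\ge\varepsilon$. Then $J\asymp\ell/\log\ell$, and

$$N\Gamma^p\varepsilon_j^{\nu p}\le\varepsilon^{\delta/4}\qquad\text{for all }j\ge0.\tag{8}$$

Let $\omega_0,\dots,\omega_{J-1}$ be independent and uniform on $\{1,\dots,M\}$, and independent of the algorithm's randomness. In the range of $\pi$, define

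$$z_0=0,\qquad z_{j+1}=z_j+10\,\omega_j\varepsilon_{j+1}e_1,\qquad D_j=\mathbb B_{\varepsilon_j}(z_j).$$

Here $e_1$ is the first $x$-direction. We write $tD_j$ for the concentric ball of radius $t\varepsilon_j$. For large $C_2$ we have $4D_{j+1}\subset\frac12D_j$. The $M$ possible balls $4D_{j+1}$ are disjoint.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\mathbb B_{1/2}(0)$ and supported in $\mathbb B_1(0)$. Set

$$g_0(u)=\tfrac12|u|^2,\qquad g_{j+1}(u)=g_j(u)-\chi\Big(\frac{u-z_j}{\varepsilon_j}\Big)\langle z_{j+1}-z_j,u-z_j\rangle.$$

By induction, $g_j(u)=\frac12|u-z_j|^2+\text{const}$ on $D_j$. The Hessians of the increments are supported on disjoint annuli and have norm at most $C/C_2$. For large $C_2$, the function $g_j$ is therefore minimized at $z_j$, and

$$\tfrac12I\preceq\nabla^2g_j\preceq\tfrac32I,\qquad|g_J-g_j|\le\varepsilon_j^2\,\mathbf 1_{D_j}.\tag{9}$$

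Up to an additive constant in $G$, *problem $j$* is

$$L=|y|^2,\quad G=y_1+g_j(\theta)\quad\text{in cases (i), (ii)};\qquad L=(y-g_j(x))^2,\quad G=y\quad\text{in case (iii)}.$$

Its solution satisfies $\pi\theta^\star=z_j$.

These problems satisfy Assumption 2.1 with constants depending only on $d$. For I, use (9) and the chart $(x-z_j,y)$, or $(x-z_j,\,y-g_j(x))$ in case (iii). For II, the normalized objective is at least $\frac14|\pi\theta-z_j|^2-\sqrt L$. Condition III holds with $b=1$ by integrating in $y$, and IV is clear.

*Run $j$* is the algorithm applied to problem $j$. All runs share the initial positions and Gaussian increments. Unmarked quantities refer to run $J$. Until Section D.5 we condition on $\omega$.

Let $\mathcal E_k=\{\max_i|B_k^i|\le\ell\}$. Then $\mathbb P(\mathcal E_k^c)\le CNe^{-\ell^2/4}$, and on $\mathcal E_k$,

$$|\theta_{k+1}^i-m_k|\le C_3\ell R_k^i.\tag{10}$$

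### D.2 Removing one particle

At zero temperature, define the *margin* of particle $i$ as $F(\theta^i)-\min_{l\ne i}F(\theta^l)$. At most one particle has negative margin.

**Lemma D.1.** *In cases (i) and (ii), fix all particles except $i$.*

1. *If $i$ is not the winner, the winner is one of two particles determined by the others.*
2. *Exclude the case $\xi=\infty$, $n=1$. The margin equals $\Phi_i(\theta^i)$, where $\Phi_i=G+\xi(L-q_i)_+-b_i$, and $q_i\in[0,\infty]$ and $b_i\in\mathbb R$ are determined by the others. If $\xi=\infty$, then $q_i>0$.*
3. *In the setting of part 2, if $F(\theta^i)<\infty$, then $\Phi_i(\theta^{i'})\le F(\theta^{i'})-\min_{l\ne i}F(\theta^l)$ for every $i'\ne i$.*

*Proof.* Let $t_1<\dots<t_{N-1}$ be the other particles' values of $L$, and put $t_0=0$, $t_N=\infty$. Split these particles into the lowest $n-1$ and the rest. Let $A$ be the minimum of $G$ over the first group. Minima over empty sets are $+\infty$.

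Suppose $\xi<\infty$, and let $A'$ be the minimum of $G+\xi L$ over the second group. The quantile $q$ is the median of $t_{n-1},L(\theta^i),t_n$. The least score among the others is $\min\{A,A'-\xi q\}$, which proves part 1. The margin is

$$G(\theta^i)+\xi(L(\theta^i)-q)_++\max\{-A,\xi q-A'\}.$$

As a function of $L(\theta^i)$, the sum of the last two terms is continuous. It is constant up to some $q_i\in[t_{n-1},t_n]$ and has slope $\xi$ afterwards. This proves part 2.

For $i'$ in the first group, the right side of part 3 is nondecreasing in $q$ and equals $\Phi_i(\theta^{i'})$ at $q=t_{n-1}$. For $i'$ in the second group, it is nonincreasing in $q$ and equals $\Phi_i(\theta^{i'})$ at $q=t_n$. This proves part 3.

Suppose $\xi=\infty$. The two candidates minimize $G$ over the lowest $n-1$ and the lowest $n$ of the others. Parts 2 and 3 hold with $q_i=t_n$ and $b_i=A$. ∎

### D.3 Growth of concentration

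For $I\subset\{1,\dots,N\}$, let $V_k(I)$ be the sum of $(R_k^i)^{-p}$ over $I$, with one largest term removed. Let $V_k$ denote this quantity for the whole swarm.

**Lemma D.2.** *For every $t>0$,*

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le CV_k,\qquad\mathbb E\big[V_{k+1}\mathbf 1_{\mathcal E_k}\mathbf 1\{|m_{k+1}-m_k|\ge t\}\big]\le CN(\ell/t)^p.$$

*Proof.* We first show that $\mathbb E[V_{k+1}(I)\mid\mathcal F_k]\le CV_k(I)$ for every $\mathcal F_k$-measurable set $I$, which we may assume nonempty. Condition on $\mathcal F_k$. Let $i_0$ be the index removed at time $k$, and put $I'=I\setminus\{i_0\}$ and $\theta^i=\theta_{k+1}^i$. Since $p<d$,

$$\sup_z\mathbb E|\theta^i-z|^{-p}\le C(R_k^i)^{-p}\qquad(i\in I').\tag{11}$$

If $l$ is the member of $I$ closest to $m_{k+1}$, then

$$R_{k+1}^i\ge\tfrac12|\theta^i-\theta^l|\qquad(i\in I).\tag{12}$$

*Cases (i) and (ii).* The winner's term, if present, is removed. For $i\in I'$, Lemma D.1(1) and (11) bound the expected contribution by $C(R_k^i)^{-p}$. By (12), the contribution of $i_0$ is at most $2^p\sum_{i\in I'}|\theta^i-\theta^{i_0}|^{-p}$, and (11) applies again.

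*Case (iii).* For $l\in I$, let $S_l=\sum_{i\in I'\setminus\{l\}}|\theta^i-\theta^l|^{-p}$. By (12), $V_{k+1}(I)\le2^{p+1}\max_lS_l$. By (11), $\mathbb E[S_l\mid\theta^l]\le CV_k(I)$. The summands are independent given $\theta^l$, and $2p<d$, so

$$\sum_{l\in I}\mathbb E\operatorname{Var}(S_l\mid\theta^l)\le C\sum_{l\in I}\sum_{i\in I'\setminus\{l\}}\max\{R_k^i,R_k^l\}^{-2p}\le CV_k(I)^2.$$

The largest deviation of an $S_l$ from its conditional mean is at most the root of the sum of squared deviations. Hence $\mathbb E\max_lS_l\le CV_k(I)$.

Taking the whole swarm proves the first assertion. For the second, take $I=\{i:R_k^i\ge t/(2C_3\ell)\}$. On the stated event, (10) gives $R_{k+1}^i\ge t/2$ for $i\notin I$. Thus $V_{k+1}\le V_{k+1}(I)+N(2/t)^p$, while $V_k(I)\le CN(\ell/t)^p$. ∎

### D.4 A diffuse swarm does not detect the perturbation

Call time $k$ *$j$-resolving* if

$$\pi m_k\in2D_j\qquad\text{and}\qquad V_k>N(\Gamma/\varepsilon_j)^p.$$

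**Proposition D.3.** *Suppose $k$ is not $j$-resolving. With conditional probability at least $1-C/M$ given $\mathcal F_k$, problems $j$ and $J$ assign the same consensus point to $(\theta_{k+1}^i)_i$.*

We compare the probability of a near tie with the probability of winning, using the following lemma.

**Lemma D.4.** *Let $X\sim\mathcal N(\mu,\varsigma^2I)$, $h>0$, and $S\subset\{|\Phi|\le2h\}\cap\mathbb B_{\ell\varsigma}(\mu)$. Let $T$ be an affine map such that, for $1\le l\le M$,*

$$T^lS\subset\{\Phi<-2h\},\qquad|\det T^l|\ge2^{-d},\qquad\sup_{\theta\in S}|T^l\theta-\theta|\le\varsigma/\ell.$$

*Then $\mathbb P(X\in S)\le CM^{-1}\mathbb P(\Phi(X)<0)$.*

*Proof.* Since $T$ is injective and $S\cap T^lS=\emptyset$ for $1\le l\le M$, the sets $TS,\dots,T^MS$ are disjoint. For $\theta\in S$, the Gaussian density at $T^l\theta$ is at least $e^{-2}$ times its value at $\theta$. Each of the $M$ sets therefore has probability at least $2^{-d}e^{-2}\mathbb P(X\in S)$. ∎

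*Proof of Proposition D.3.* Condition on $\mathcal F_k$. Write $h=\varepsilon_j^2$, $R_i=R_k^i$ and $\theta^i=\theta^i_{k+1}$. Let $i_0$ be a particle of least radius, and define

$$I=\begin{cases}\{i:R_i\ge\varepsilon_j/\Gamma\},&\pi m_k\notin2D_j,\\ \{1,\dots,N\}\setminus\{i_0\},&\pi m_k\in2D_j.\end{cases}$$

In the first alternative, (10) shows that on $\mathcal E_k$ every particle with $\pi\theta^i\in D_j$ belongs to $I$. In both alternatives, $\sum_IR_i^{-p}\le N(\Gamma/\varepsilon_j)^p$. By (8), the numbers $a_i=\varepsilon_j^{1+\nu}/R_i$ satisfy

$$\sum_{i\in I}a_i^p\le\varepsilon^{\delta/4}.\tag{13}$$

**Case (iii).** The Gibbs weights are the same in both problems, so the consensus points differ only if the selected sets differ. In that event, a selected and an unselected particle exchange their order. By (9), at least one of them projects into $D_j$, and their values of $\sqrt L$ differ by at most $2h$.

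Each of these two particles then has $\sqrt L$ within $2h$ of the $n$-th smallest value of $\sqrt L$ among the other $N-1$ particles. On $\mathcal E_k$, one of the two lies in $I$. Given the other particles, $|y^i-g_J(x^i)|$ has density at most $C/R_i$. The probability is thus at most $\sum_I\min\{1,Ca_i\}\le C\varepsilon^{\delta/4}$, since $p<1$.

**Cases (i) and (ii).** If $\xi=\infty$ and $n=1$, the winner does not depend on $G$ and there is nothing to prove. Otherwise, suppose the winners differ. By (9), at least one lies in $D_j$. In problem $J$, both have score within $2h$ of the minimum, and both have margin in $[-2h,2h]$.

Put $r=\ell^4\varepsilon_j$. Particle $i_0$ has radius zero and stays at $m_k$. On $\mathcal E_k$, there is therefore an $i\in I$ with $|\Phi_i(\theta^i)|\le2h$ for which one of the following holds:

- (A) $|\theta^i-z_j|\le r$;
- (B) $|\theta^i-m_k|\ge r/2$ and $\Phi_i(m_k)\le2h$.

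Indeed, if the winner in $D_j$ belongs to $I$, then (A) holds. If not, it is $i_0$, and the other winner $i$ belongs to $I$. Then either (A) holds, or (B) holds by Lemma D.1(3).

Fix $i\in I$ and condition also on the other particles. In each alternative, let $S$ be the set of positions $\theta^i$ that satisfy it, together with $|\Phi_i(\theta^i)|\le2h$ and $|B_k^i|\le\ell$.

*Step 1: alternative (B).* Let $T\theta=m_k+(1-u)(\theta-m_k)$, with $u=200h/r^2=200\ell^{-8}$. For $1\le l\le M$, we have $T^l\theta=(1-t)\theta+tm_k$ with $u\le t\le Mu\le\frac12$. By (9), $\Phi_i$ is $\frac12$-strongly convex, so on $S$,

$$\Phi_i(T^l\theta)\le2h-\tfrac14t(1-t)|\theta-m_k|^2\le2h-ur^2/32<-2h.$$

By (10), the displacement is at most $C_3Mu\ell R_i\le sR_i/\ell$. Lemma D.4 gives

$$\mathbb P(\theta^i\in S)\le CM^{-1}\mathbb P(\Phi_i(\theta^i)<0).\tag{14}$$

*Step 2: geometry in alternative (A).* Let $\phi(w)=\xi(w-q_i)_+$ for $0\le w\le r^2$, and $\phi(w)=\infty$ for $w>r^2$. The convex function $f(y)=y_1+\phi(|y|^2)$ is minimized at a point $y_0=(-t_0,0,\dots,0)$ with $0<t_0\le r$.

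Since $t_0^2$ minimizes $-\sqrt w+\phi(w)$, the number $1/(2t_0)$ is a subgradient of $\phi$ at $t_0^2$. Writing $\bar f=f-f(y_0)$, we obtain

$$\bar f(y)\ge y_1+t_0+\frac{|y|^2-t_0^2}{2t_0}=\frac{|y-y_0|^2}{2t_0}\ge\frac{|y-y_0|^2}{2r}.\tag{15}$$

On the cylinder $Q=\{|x-z_j|\le r,\ |y|\le r\}$, the function $g_J$ varies by $O(r^2)$. Hence there are $H=Cr^2$ and a number $t$, determined by the other particles, such that

$$S\subset Q\cap\{|\bar f-t|\le H\},\qquad Q\cap\{\bar f<t-H\}\subset\{\Phi_i<-2h\}.$$

*Step 3: alternative (A) with $t>8MH$.* Let $T(x,y)=(x,\,y_0+(1-u)(y-y_0))$, with $u=4H/t$. Then $Mu\le\frac12$ and $TQ\subset Q$. By convexity, on $T^lS$ we have

$$\bar f\le(1-u)(t+H)\le t-3H.$$

By (15), the displacement is at most

$$Mu\sqrt{4rt}\le\sqrt{8MHr}\le\ell^C\varepsilon_j^{3/2}=\ell^Ca_iR_i.$$

By (13), this is at most $sR_i/\ell$. Lemma D.4 gives (14) again.

*Step 4: alternative (A) with $t\le8MH$.* Now $\bar f\le9MH$ on $S$. By (15), $y$ lies in a ball of radius $\ell^C\varepsilon_j^{3/2}$, so $\mathbb P(\theta^i\in S)\le\ell^Ca_i^c$. In case (i), $p=c$, and these bounds sum to at most $\ell^C\varepsilon^{\delta/4}$.

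In case (ii), $\bar f=y_1+t_0$ wherever it is finite. So $y_1$ also lies in an interval of length $9MH\le\ell^C\varepsilon_j^2$, and the bound improves to

$$\mathbb P(\theta^i\in S)\le\ell^Ca_i^c\varepsilon_j^{1/2}\le\ell^C\big(a_i^p+\varepsilon_j^{p/2}\big).$$

The last step uses $a_i,\varepsilon_j\le1$ and $p\le c+1$. By (8) and (13), the sum over $I$ is again at most $\ell^C\varepsilon^{\delta/4}$.

*Step 5: summation.* Average over the other particles and sum over $i$. At most one margin is negative, so the right sides of (14) sum to at most $C/M$. The total failure probability is at most $C/M+\ell^C\varepsilon^{\delta/4}+\mathbb P(\mathcal E_k^c)\le C/M$. ∎

### D.5 Counting the scales

We now average over $\omega$. Since $(K+1)J/M\le C/\ell$, the following hold simultaneously with probability at least $1-C/\ell$.

1. No initial particle projects into $D_0$. By (8), this fails with probability at most $CN\varepsilon_0^{\nu p}\le C\varepsilon^{\delta/4}$.
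2. The conclusion of Proposition D.3 holds for all $j<J$ and all $k<K$ that are not $j$-resolving.
3. For $k<K$, $V_{k+1}\le MV_k$. If moreover $|m_{k+1}-m_k|\ge\varepsilon_j/\ell^2$ for some $j\le J$, then $V_{k+1}\le MN(\ell^3/\varepsilon_j)^p$. Both follow from Lemma D.2 and Markov's inequality.
4. For each $j<J$, none of the $K+1$ consensus points of run $j$ projects into $4D_{j+1}$. Run $j$ does not depend on $\omega_j$, and the $M$ possible balls are disjoint. So this fails with probability at most $(K+1)/M$ for each $j$.

Work on this event. Let $k_j$ be the first $j$-resolving time in $\{0,\dots,K\}$, with $k_j=\infty$ if there is none. By 1 and 2, runs $j$ and $J$ agree through time $\min\{k_j,K\}$. By 4,

$$\pi m_k\notin4D_{j+1}\qquad\text{for }k\le\min\{k_j,K\}.$$

Suppose $k_{j+1}\le K$. Since $\pi m_{k_{j+1}}\in2D_{j+1}$, we have $k_j<k_{j+1}$, and the consensus point travels at least $2\varepsilon_{j+1}$ between these times. As $K\le\ell^2$, one of its steps has length at least $\varepsilon_{j+1}/\ell^2$. By 3,

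$$N(\Gamma/\varepsilon_{j+1})^p<V_{k_{j+1}}\le M^{k_{j+1}-k_j}N(\ell^3/\varepsilon_{j+1})^p.$$

Hence $k_{j+1}-k_j\gtrsim\ell/\log\ell$.

If $k_{J-1}\le K$, summing these gaps gives $K\gtrsim\ell^2/(\log\ell)^2$, which contradicts $K\le\ell^{2-\delta}$. So $k_{J-1}=\infty$, and runs $J-1$ and $J$ agree through time $K$.

The estimator computed from run $J-1$ does not depend on $\omega_{J-1}$. Its projection is therefore within $\varepsilon\le\varepsilon_J$ of $z_J$ with probability at most $1/M$. Averaged over $\omega$, the success probability on problem $J$ is thus at most $C/\ell$. The same bound holds for some fixed $\omega$. ∎

## E Limitations

The results concern isotropic noise and fixed $\lambda,\sigma,\Delta t$. They are asymptotic in $\varepsilon$ at fixed dimension, and the subpolynomial factors deteriorate quickly with $d$. Like the guarantee in [2], Theorem 3.1 holds up to a prescribed time and says nothing about later iterates.

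The lower bounds cover finite $\alpha$ only for the hard rule with $c=1$. They cover arbitrary horizons only through Theorem 3.2. We leave open whether finite temperatures or much longer runs improve the remaining exponents.
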